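\documentclass[12pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,cite,tabularx}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\capac}{\mathsf{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\title{Private Information Retrieval for Hypergraph-based Replication: Order-Optimal Worst-Case Rates at Every Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We study how subpacketization limits the rate of private information retrieval from $N$ non-colluding servers. Each file has $L$ bits and is stored on $\rho\ge2$ servers, with no two files on the same set of servers, so that the storage is a simple $\rho$-uniform hypergraph. Schemes have one round and zero error, and the download is the expected number of transmitted bits. We show that the best rate that can be guaranteed on all such hypergraphs with independence number at least $N-\tau$ is
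\[
\Theta\Big(\tfrac1N\max\big\{\rho,\ \min(L,\rho)\,(N/\tau)^{1/\rho}\big\}\Big),
\]
with constants independent of all four parameters. The schemes are binary and linear, and the converse also covers nonlinear schemes. Consequently, unit subpacketization can lose an unbounded factor in rate, even with variable download. On star hypergraphs with one hub and $N\ge\rho^\rho$, subpacketization $L\le\rho$ raises the optimal rate by a factor $\Theta(L)$, which is the largest order possible. For $L=1$ and fixed $\rho$, we also determine the optimal rate of large star hypergraphs including its leading constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A client wishes to read one of $K$ files held by $N$ servers, and no individual server should learn which one. A private information retrieval (PIR) scheme \cite{chor} does this through one query to, and one answer from, each server. Its \emph{rate} is the number of desired bits per downloaded bit. Its \emph{subpacketization} $L$ is the number of bits of each file that it processes jointly. We write $\capac_L$ for the best rate at subpacketization $L$, so that the capacity is $\capac=\sup_L\capac_L$.

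When two or more servers hold the whole database, subpacketization matters little. The capacity is at most $1$ (its exact value is given in \cite{sunjafar}), and rate $1/2$ is available with $L=1$ \cite{chor}. In a \emph{variable-download} scheme, the answer lengths depend on the client's randomness, and a server may not be contacted at all. This freedom allows the exact capacity to be reached with very short files \cite{tian}.

In \emph{graph-based replication} \cite{raviv}, the servers are vertices, and each file is an edge that joins the servers storing it. Here too, variable download has repeatedly removed the need for long files. Ge, Wang, Xu and Zhang \cite{ge} converted a class of schemes with very large $L$ into schemes with $L=1$ and the same rate. Shanbhag and Krishnan \cite{sk} reached the optimal order $1/\sqrt N$ on the star graph with $L=1$. They also obtained rate $2/(2N-\alpha)$ with $L=1$ on every graph of independence number $\alpha$, and suggested that leaving servers uncontacted may achieve capacity with minimal subpacketization, at least on some classes of graphs.

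Their work raises two questions. How much rate does a large independent set really guarantee? And can variable download always replace subpacketization, at least up to a constant factor? We answer the first up to absolute constants, for any number $\rho$ of copies per file. We answer the second negatively, using systems in which $\rho$ grows. Throughout, no two files are stored on the same set of servers. The contributions are as follows, and Table~\ref{table:summary} compares them with earlier results.

\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:model} fixes the model. Section~\ref{sec:star} constructs a scheme for \emph{star hypergraphs}, in which each file lies on one hub and $\rho-1$ spokes. Section~\ref{sec:converse} proves converse bounds for such systems, one of which is governed by the number of contacted servers.

\item Section~\ref{sec:general} contains the main result, Theorem~\ref{thm:main}. Every $\rho$-uniform hypergraph with independence number at least $N-\tau$ admits, at subpacketization $L$, a rate of order
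\begin{equation}\label{eq:Rstar}
R^*=\frac1N\max\Big\{\rho,\ \min(L,\rho)\Big(\frac N\tau\Big)^{1/\rho}\Big\},
\end{equation}
and a star hypergraph admits no better order. The constants are absolute.

\item It follows that $\capac/\capac_1$ can be of order $\rho$, and of order $\log N/\log\log N$ (Corollary~\ref{cor:gap}). So no bounded subpacketization achieves a constant fraction of the capacity on all replicated storage systems.

\item For fixed $\rho$, on the star with $M$ hubs and $n$ spokes, the least download with $L=1$ is asymptotic to $\rho M^{1/\rho}\big(n/(\rho-1)\big)^{1-1/\rho}$ as $n/M\to\infty$ (Theorem~\ref{thm:exact}).
\end{itemize}

These statements count the download in transmitted bits. If it is counted by entropy, they remain true for binary linear schemes. For nonlinear schemes under that convention, the Appendix proves a smaller gap, of order $\log\rho$, which is still unbounded. Section~\ref{sec:discussion} lists what remains open.

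\textit{Notation:} We write $[n]=\{1,\dots,n\}$, and always put $r=\rho-1$. Logarithms are to base $2$. A set of vertices of a hypergraph $\Hc$ is \emph{independent} if it contains no edge, and $\alpha(\Hc)$ is the largest size of such a set. The field with $q$ elements is $\Fb_q$. For a matrix or column vector $Y$ over $\Fb_{2^b}$, we obtain $\Tr_\ell(Y)$ by keeping the first $\ell$ rows and applying the trace to $\Fb_2$ to each entry. This map is $\Fb_2$-linear and takes uniform matrices to uniform matrices. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript indicates otherwise.

\begin{table}[t]
\centering
\caption{Achievable rates, with $R^*$ as in \eqref{eq:Rstar}.}
\label{table:summary}
\renewcommand{\arraystretch}{1.35}
\footnotesize
\begin{tabularx}{\textwidth}{|X|l|l|l|}
\hline
\textbf{Storage}&\textbf{Rate}&\textbf{Subpacketization}&\textbf{Source}\\\hline
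Star graph&$\approx1/(2\sqrt N)$&$\approx\sqrt N$; later $1$&\cite{sadeh}; \cite{sk}\\\hline
Complete bipartite graph $K_{M,n}$&$1/(2M\sqrt n+M)$&$\approx\sqrt n$&\cite{kong}\\\hline
Any graph&$(4/3-o(1))/N$&$1$&\cite{ge}\\\hline
Any graph with $\alpha\ge N-\tau$&$2/(N+\tau)$&$1$&\cite{sk}\\\hline
Any $\rho$-uniform hypergraph&$1/N$&one field symbol&\cite{raviv}\\\hline
Any $\rho$-uniform hypergraph&$(\rho-1)/N$&$\rho-1$ field symbols&\cite{jia}\\\hline
Any simple $\rho$-uniform hypergraph with $\alpha\ge N-\tau$&$\Theta(R^*)$, worst-case optimal&any $L\ge1$&Theorem~\ref{thm:main}\\\hline
\end{tabularx}
\end{table}

\section{System Model and Relevant Literature}
\label{sec:model}

\subsection{System model}
The storage is a simple $\rho$-uniform hypergraph $\Hc$ on $[N]$ with $K\ge1$ edges, where $\rho\ge2$. Each edge $k$ carries a file $W_k\in\Fb_2^L$, which is stored on the servers in $k$. The files are independent and uniform.

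To retrieve $W_\theta$, the client uses private randomness, independent of the files, to form a query $Q_v$ for each server $v$. The answer $A_v$ is any function of $Q_v$ and the files at $v$. It is a binary string whose length $\ell_v$ is determined by $Q_v$. The server is \emph{contacted} if $\ell_v>0$, and otherwise its query is \emph{null}. \emph{Correctness} requires that the client always recovers $W_\theta$. \emph{Privacy} requires that the law of each $Q_v$ does not depend on $\theta$. The download and the rate are
\[
D=\sum_v\Eb\,\ell_v,\qquad R=L/D,
\]
and $\capac_L(\Hc)$ is the supremum of $R$ over schemes with file length $L$.

In \cite{sk} and elsewhere, the rate is defined as $R_H=L/\sum_vH(A_v|Q_v)$. We have $R\le R_H\le1$, and $R=R_H$ for a binary linear scheme once redundant answer bits are deleted. For a nonlinear scheme, attaining $R_H$ may require compressing many answers jointly, which itself uses longer files. This is why we define $\capac_L$ through $R$.

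We use four elementary operations on schemes.
\begin{itemize}[leftmargin=*]
\item A scheme serves any subhypergraph, by setting the missing files to zero.
\item Schemes for two disjoint sets of files can be run independently, with an arbitrary desired index in the set that does not contain $\theta$. Their downloads add.
\item A file can be cut into pieces that are retrieved independently. In particular, $\capac_L\ge\capac_1$.
\item A one-bit file can be padded with zeros. Hence $\capac_L\le L\,\capac_1$.
\end{itemize}
We also use the following form of the familiar device of dummy queries.

\begin{lemma}\label{lem:dummy}
Consider a correct protocol that need not be private. Suppose that for each $v$ there is a measure $\mu_v$ on non-null queries, of total mass at most $1$, such that $\Pr_\theta(Q_v=\xi)\le\mu_v(\xi)$ for all $\theta$ and all non-null $\xi$. Then there is a PIR scheme in which $v$ receives each non-null $\xi$ with probability exactly $\mu_v(\xi)$.
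\end{lemma}
\begin{IEEEproof}
When $Q_v$ is null, send $\xi$ instead with probability
$(\mu_v(\xi)-\Pr_\theta(Q_v=\xi))/\Pr_\theta(Q_v\text{ is null})$,
and ignore the answer. These probabilities are nonnegative and sum to at most $1$. If $Q_v$ is never null, its law is already $\mu_v$.
\end{IEEEproof}

\subsection{Summary of relevant literature}
For graphs, Sadeh, Gu and Tamo \cite{sadeh} showed that the star has capacity $\Theta(1/\sqrt N)$, and Yao and Jafar \cite{yao} solved the star with four files. Kong et al.\ \cite{kong} treated complete bipartite graphs and multigraphs. Ge et al.\ \cite{ge} placed the capacity of the complete graph between $(4/3-o(1))/N$ and $(1+o(1))/((e-2)N)$. More recent work relaxes the privacy requirement \cite{local,weak}, whereas we keep perfect privacy at every server.

For hypergraphs, Jia and Jafar \cite{jia} achieved rate $(\rho-1)/N$, and proved it optimal for many storage patterns when the number of files \emph{on each edge} tends to infinity. With one file per edge, \eqref{eq:Rstar} can be polynomially larger. We know of no earlier unbounded gap between $\capac$ and $\capac_1$ for non-colluding replicated servers.

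Several of our tools have precedents. Downloading the sums over a random partition, and cancelling the undesired files in one part, is the idea of the star scheme of \cite{sk} and of PIR with side information \cite{kadhe}. Letting each holder of a replicated vector send only a short projection is used in gradient coding \cite{yeabbe}. Masks that vanish on prescribed servers are related to the dual Reed--Solomon structure of \cite{jia}.

Our first converse bound extends the chain-rule argument for star graphs in \cite{sadeh}. The second combines the acyclic bound of index coding \cite{baryossef} with the random-ordering proof of Bollob\'as's set-pair inequality \cite{bollobas}. Brunero and Elia \cite{brunero} used a similar combination for multi-access caching with uncoded placement. In our setting no assumption of uncoded answers is needed.

\section{A New PIR Scheme for Star Hypergraphs}
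\label{sec:star}

For $M\ge1$ and $n\ge r$, the \emph{star hypergraph} $\Sc_r(M,n)$ has $M$ hubs and $n$ spokes. For each hub $c$ and each $r$-set $S$ of spokes, one file $W_{c,S}$ is stored on $\{c\}\cup S$. Thus $K=M\binom nr$, and $\Sc_1(1,n)$ is the usual star graph.

\begin{theorem}\label{thm:star}
There is an absolute constant $\beta\ge1$ such that the following hold for all $n\ge r\ge2$, all $M\ge1$ and every prime power $q$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $L\le r$, there is a binary linear scheme on $\Sc_r(M,n)$ with $D\le M\beta^\rho q^{2r}+5n/q^2$.
\item For $L=1$, there is such a scheme with $D\le(1+o(1))(Mq^{2r}+n/q^2)$. Here $o(1)\to0$ as $q\to\infty$ with $r$ fixed, uniformly in $M$ and $n$.
\end{enumerate}
\end{theorem}

The bound in (a) counts bits and does not grow with $L$. The scheme rests on three ideas.
\begin{itemize}[leftmargin=*]
\item A random colouring of the spokes divides the files into classes, and the hub returns the sum of each class. The undesired files in the class of $\theta$ are cancelled by a small fraction of the spokes, none of which stores $W_\theta$.
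\item The queries to these spokes are hidden by masks. The hub cancels the masks through a few power sums that do not depend on $\theta$.
\item A refinement of the classes, by a factor $2^{O(r)}$, lets a contacted spoke send $O(1)$ bits on average instead of $L$.
\end{itemize}

\begin{example}
Let $r=2$ and $M=L=1$, so that the files correspond to pairs of spokes. Colour each spoke with a random point of $\Fb_q^3$. The class of a file is a line through its two colours, so the hub returns about $q^4$ sums.

Suppose that the file on spokes $\{1,2\}$ is desired. Every other file of its class is held by a spoke $v\notin\{1,2\}$ whose colour lies on the same line. There are about $n/q^2$ such spokes, and one bit from each cancels all these files. Without masks this is not private, since a contacted spoke $v$ is typically asked to include the files on $\{1,v\}$ and $\{2,v\}$. The masks will cost $O(q^3\log q)$ further bits from the hub. Minimizing $q^4+n/q^2$ gives a download of about $1.89\,n^{2/3}$.
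\end{example}

\begin{remark*}[Comparison with prior work]
On the system of the example, the rate $(\rho-1)/N$ of \cite{jia} corresponds to about $n/2$ downloaded bits per desired bit. For each fixed $\rho\ge3$ and one hub, Theorem~\ref{thm:star} lowers the order of the download from $n$ to $n^{1-1/\rho}$.
\end{remark*}

We first isolate the combinatorial object that the scheme needs, and turn any such object into a protocol. We then construct the object and compute the download.

\subsection{Preliminaries}
Let $\Gamma$ be a finite set of colours. For a colouring $\chi:[n]\to\Gamma$ and an $r$-set $S$, let $\chi(S)\in\Gamma^r$ list the colours of the members of $S$ in increasing order of their indices.

A \emph{template} with parameters $(h,w,\lambda)$ consists of a class map $\kappa:\Gamma^r\to[h]$ and binary matrices $G(a,\gamma)$, for $a\in\Gamma^r$ and $\gamma\in\Gamma$. The matrix $G(a,\gamma)$ has $L$ rows and $\ell(a,\gamma)$ columns, where $0\le\ell(a,\gamma)\le\lambda$. We call $\kappa(\chi(S))$ the \emph{class} of $S$, and require three properties.
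\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Let $\chi$ be any colouring, and let $S\ne S'$ have the same class. Then the columns of the matrices $G(\chi(S),\chi(v))$, $v\in S'\setminus S$, span $\Fb_2^L$. If $|S'\setminus S|\ge2$, they still span when any one $v$ is omitted.
\item For each $a$ and uniform $\gamma$, we have $\Pr(\ell(a,\gamma)>0)\le1/2$ and $\Eb\,\ell(a,\gamma)\le w$.
\item There is a permutation $a\mapsto a'$ of $\Gamma^r$ such that $\ell(a,a'_i)=0$ for all $a$ and all $i\in[r]$.
\end{enumerate}

\begin{lemma}\label{lem:compile}
Given a template and $0<\epsilon\le1/2$, put $b=r\lambda L+\lceil\log(rh\lambda^2/\epsilon)\rceil$. Then $\Sc_r(M,n)$ has a binary linear scheme with
\begin{equation}\label{eq:compile}
D\le M\big(hL+|\Gamma|\lambda(\rho b+\lambda)\big)+n(w+\epsilon).
\end{equation}
\end{lemma}

We prove the lemma for one hub in Subsections~\ref{sub:queries}--\ref{sub:privacy}, writing $W_S$ for the files. Subsection~\ref{sub:hubs} adds the other hubs.

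\subsection{Query generation}\label{sub:queries}
Let $W_S$ be desired, and put $\Fb=\Fb_{2^b}$. The client draws, independently and uniformly, a colouring $\chi$, a label $z_v\in\Fb$ for each spoke $v$, and a matrix $Y_{S'}\in\Fb^{\lambda\times L}$ for each $r$-set $S'$. The hub's query is $(\chi,z,Y)$. Put
\[
a=\chi(S),\qquad G_v=G(a,\chi(v)),\qquad m_v=\ell(a,\chi(v)),\qquad
f(Z)=\prod_{u\in S}(Z-z_u)=\sum_{j=0}^rf_jZ^j.
\]

For each $S'\ne S$ in the class of $S$, the client chooses matrices $B_{v,S'}\in\Fb_2^{m_v\times L}$, $v\in S'\setminus S$, uniformly among the solutions of
\begin{equation}\label{eq:cover}
\sum_{v\in S'\setminus S}G_vB_{v,S'}=I_L.
\end{equation}
Solutions exist by (T1). Given $\chi$, these choices are independent for different $S'$, and independent of $(z,Y)$. For $S'$ outside the class of $S$, put $B_{v,S'}=0$.

Each spoke $v\notin S$ with $m_v>0$ receives the matrices
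\[
Q_{v,S'}=B_{v,S'}+\Tr_{m_v}\big(f(z_v)Y_{S'}\big),\qquad S'\ni v.
\]
The other spokes receive null queries, until dummy queries are added in Subsection~\ref{sub:privacy}.

\subsection{Responses}
A contacted spoke returns $A_v=\sum_{S'\ni v}Q_{v,S'}W_{S'}$, which has $m_v$ bits. The hub returns the sum of the files in each class. It also forms $y_v=\sum_{S'\ni v}Y_{S'}W_{S'}\in\Fb^\lambda$ for every spoke $v$, and returns
\[
\Phi_{\gamma,j}=\sum_{v:\,\chi(v)=\gamma}z_v^{\,j}\,y_v,\qquad\gamma\in\Gamma,\quad0\le j\le r,
\]
where $0^0=1$. The hub's answer has $hL+|\Gamma|\rho\lambda b$ bits.

\subsection{Verifying correctness}
By \eqref{eq:cover},
\[
\sum_{v\notin S}G_vA_v=\sum_{\substack{S'\ne S\\\kappa(\chi(S'))=\kappa(a)}}W_{S'}
\;+\;\sum_{v\notin S}G_v\Tr_{m_v}\big(f(z_v)y_v\big).
\]
Since $f(z_v)=0$ for $v\in S$, the last sum may be extended to all spokes. Grouping by colour, it equals
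\[
\sum_{\gamma\in\Gamma}G(a,\gamma)\Tr_{\ell(a,\gamma)}\Big(\sum_{j=0}^rf_j\Phi_{\gamma,j}\Big),
\]
which the client can compute. The client thus knows the sum of the undesired files in the class of $S$. Subtracting it from the hub's class sum gives $W_S$.

\subsection{Verifying privacy}\label{sub:privacy}
The hub's query does not depend on $S$. For a spoke $v$ we use Lemma~\ref{lem:dummy}. If $v\in S$, its query is null, so assume $v\notin S$. The pair $(a,\chi(v))$ is uniform on $\Gamma^{r+1}$, and hence $\pi(\ell)=\Pr(m_v=\ell)$ does not depend on $S$.

If $f(z_v)\ne0$, then given $(\chi,z,B)$ the query has the uniform law $U_{m_v}$ on queries with $m_v$ rows. The event $f(z_v)=0$ has probability at most $r2^{-b}$ and is independent of $(\chi,B)$. On this event the spoke sees the unmasked list $B_v=(B_{v,S'})_{S'\ni v}$. We dominate the law of this list by a measure that does not depend on $S$.

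For a colouring $\chi$ and $i\in[h]$, let $\nu_\ell(\cdot|\chi,i)$ be the following law on lists of $\ell\times L$ matrices indexed by the sets $S'\ni v$. The matrices for $S'$ in class $i$ are independent and uniform, and the others are zero. Let $\nu_\ell$ be the average of these laws over uniform $\chi$ and $i$.

Given $\chi$, the matrices $B_{v,S'}$ are independent over $S'$, and vanish outside the class $\kappa(a)$. If $S'$ is in this class and $|S'\setminus S|\ge2$, then $B_{v,S'}$ is uniform. Indeed, by the second part of (T1), each of its values extends to the same number of solutions of \eqref{eq:cover}. Only $r$ sets $S'\ni v$ have $|S'\setminus S|=1$, and their matrices have at most $r\lambda L$ entries in total. Therefore
\[
\Pr(B_v=\xi\mid\chi)\le2^{r\lambda L}\,\nu_{m_v}(\xi|\chi,\kappa(a)).
\]
Bound the last factor by its sum over all $h$ classes, and average over $\chi$. For a list $\xi$ with $\ell\ge1$ rows this gives $\Pr(B_v=\xi)\le h2^{r\lambda L}\nu_\ell(\xi)$. By the choice of $b$,
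\[
\Pr(Q_v=\xi)\le\mu_v(\xi):=\pi(\ell)U_\ell(\xi)+\epsilon\lambda^{-2}\nu_\ell(\xi),\qquad1\le\ell\le\lambda.
\]

The measure $\mu_v$ does not depend on $S$. By (T2), its mass is at most $1/2+\epsilon\le1$, and the corresponding expected answer length is at most $w+\epsilon$. Lemma~\ref{lem:dummy} now gives a private scheme. Note that the label length $b$ does not depend on $n$.

\subsection{Extension to several hubs}\label{sub:hubs}
Let $W_{c,S}$ be desired. The client runs the private one-hub scheme on the files of hub $c$. Every other hub receives a fresh independent copy of $(\chi,z,Y)$, and the answer to it is ignored.

Let $\mu_{v,\ell}$ be $\mu_v$ conditioned on the query having $\ell$ rows. For every hub $c'$, spoke $v$ and $\ell\in[\lambda]$, the client draws an independent query $Q^{c'}_{v,\ell}$ from $\mu_{v,\ell}$. Suppose that the one-hub query of $v$, real or dummy, has $\ell>0$ rows. Then $v$ receives a list of $M$ queries, with that query in position $c$ and $Q^{c'}_{v,\ell}$ in each position $c'\ne c$. It applies each query to the files it shares with the corresponding hub, and returns the sum of the results, which still has $\ell$ bits. Given $\ell$, the entries of the list are independent with law $\mu_{v,\ell}$. So the query of $v$ is private.

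It remains to cancel the files of the other hubs. Obtain $\chi'$ from $\chi$ by replacing the colours $a$ on $S$ with the colours $a'$ of (T3). As $a\mapsto a'$ is a permutation, $\chi'$ is uniform. Each hub $c'$ receives a second query, consisting of all the $Q^{c'}_{v,\ell}$ and a colouring. This colouring is $\chi'$ if $c'\ne c$, and is fresh and uniform if $c'=c$. At every hub the two queries are independent and have fixed laws, so privacy holds.

For each colour $\gamma$ and each $\ell\in[\lambda]$, hub $c'$ applies $Q^{c'}_{v,\ell}$ to the files it shares with $v$, and returns the sum over the spokes $v$ of colour $\gamma$ in the second colouring. This takes at most $|\Gamma|\lambda^2$ bits. By (T3), the spokes used in decoding are exactly those with $\ell(a,\chi'(v))>0$, and $\chi'=\chi$ on them. Hence the contribution of a hub $c'\ne c$ to $\sum_{v\notin S}G_vA_v$ is found by multiplying its reply for $(\gamma,\ell(a,\gamma))$ by $G(a,\gamma)$, and summing over the $\gamma$ with $\ell(a,\gamma)>0$. The client subtracts these contributions and decodes as before. This proves Lemma~\ref{lem:compile}.

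\subsection{A template for $L=1$}\label{sub:flats}
Let $\Gamma=\Fb_q^{r+1}$. For $a\in\Gamma^r$, choose an $(r-1)$-dimensional subspace $V(a)$ containing all the differences $a_i-a_1$, and a vector $s(a)\notin V(a)$. Make both choices depend only on these differences. Let $\kappa(a)$ be the affine subspace $a_1+V(a)$. The number of affine subspaces of this dimension is
\begin{equation}\label{eq:flats}
h_0=q^2\,\frac{(q^{r+1}-1)(q^r-1)}{(q^2-1)(q-1)}
\le\frac{q^{2r}}{(1-q^{-1})(1-q^{-2})}\le3q^{2r}.
\end{equation}
Let $G(a,\gamma)=(1)$ if $\gamma\in\kappa(a)$, and let it have no columns otherwise.

All colours of a set in the class of $S$ lie in $\kappa(\chi(S))$, which gives (T1). Property (T2) holds with $w=q^{-2}$. For (T3), put $a'_i=a_i+s(a)$. This map preserves the differences, so it is invertible, and it moves every $a_i$ off $\kappa(a)$. We obtain a template with parameters $(h_0,q^{-2},1)$.

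\subsection{A template for $L\le r$}\label{sub:refine}
Replacing $(1)$ by $I_L$ above would make every contacted spoke send $L$ bits. A file with $|S'\setminus S|$ large can instead be shared among many spokes. The difficulty comes from the sets $S'$ close to $S$. We refine the classes so that such sets involve only a small fraction of the contacted spokes.

Put $J=\lceil\log r\rceil$, and $d_j=\lceil r/2^j\rceil$ for $0\le j<J$. Take a forest of $r$ complete $4$-ary trees of depth $J$, which has $r4^j$ nodes at level $j$. Each spoke gets a leaf as a second colour. For an $r$-tuple of leaves, its \emph{$j$-histogram} records how many entries lie under each node of level $j$. A node is \emph{occupied} if this count is positive. We number the occupied nodes of each level from left to right, using at most $r$ numbers.

\begin{claim}\label{claim:classes}
The $r$-tuples of leaves can be divided into at most $2^{62r}$ groups so that any two tuples in one group have the following properties. Their $0$-histograms agree. If their $j$-histograms agree, where $j<J$, then their $(j+1)$-histograms either agree or differ under more than $d_j$ nodes of level $j$.
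\end{claim}
\begin{IEEEproof}
There are $\binom{2r-1}r\le4^r$ possible $0$-histograms. Fix $j<J$ and write $d=d_j$, so that $r/2^j\le d\le\min(r,2r/2^j)$. Say that two distinct $(j+1)$-histograms conflict if they induce the same $j$-histogram and differ under at most $d$ nodes of level $j$.

Differences can occur only under occupied nodes. To specify a histogram equal to or in conflict with a given one, choose $d$ occupied nodes of level $j$ (all of them, if there are fewer), and then the counts at their children. The number of possibilities is at most
\[
\binom rd\binom{r+4d}{4d}\le\binom{2r+4d}{5d}\le\Big(\frac{4r}d\Big)^{5d}\le2^{10r(j+2)/2^j}.
\]
Greedy colouring therefore assigns labels to the $(j+1)$-histograms, from a set of at most this size, so that conflicting histograms get different labels. Group the tuples by their $0$-histogram and their labels at all levels. Since $\sum_{j\ge0}(j+2)2^{-j}=6$, there are at most $4^r2^{60r}$ groups.
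\end{IEEEproof}

\begin{claim}\label{claim:matrices}
For $L\le r$ and $j<J$, there are matrices $G_{j,1},\dots,G_{j,r}\in\Fb_2^{L\times2^{j+1}}$ such that the columns of any $d_j$ of them span $\Fb_2^L$.
\end{claim}
\begin{IEEEproof}
Choose the matrices uniformly. A given nonzero functional vanishes on all columns of $d_j$ given matrices with probability $2^{-d_j2^{j+1}}\le2^{-2r}$. There are fewer than $2^L2^r\le2^{2r}$ such events.
\end{IEEEproof}

Put also $G_{J,i}=I_L$ for all $i$. This matrix has $L\le2^J$ columns. A colour is now a pair consisting of a point of $\Fb_q^{r+1}$ and a leaf. The class of $a\in\Gamma^r$ consists of the affine subspace of its points and the group of its leaves.

If the point of $\gamma$ is off the affine subspace of $a$, then $G(a,\gamma)$ has no columns. Otherwise, follow the path from a root to the leaf of $\gamma$. For each node of this path that is occupied by $a$, include the matrix $G_{j,i}$, where $j$ is the level of the node and $i$ is its number. The concatenation of these matrices is $G(a,\gamma)$.

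To verify (T1), let $S\ne S'$ have the same class. The points of $S'$ all lie on the affine subspace of $S$. If the two $J$-histograms agree, every $v\in S'\setminus S$ has an occupied leaf. Its matrix then contains $I_L$, and (T1) holds.

Otherwise, let $j+1\ge1$ be the first level at which the histograms differ. By Claim~\ref{claim:classes}, they differ under at least $d_j+1$ nodes of level $j$. Each of these nodes has the same positive count for $S$ and $S'$. So it is occupied, and one of its children has a larger count for $S'$ than for $S$. Some $v\in S'\setminus S$ therefore lies under it. Even after one spoke is omitted, $d_j$ of the matrices $G_{j,i}$ with distinct indices remain, and they span by Claim~\ref{claim:matrices}.

The level-$j$ ancestor of a uniform leaf is occupied with probability at most $4^{-j}$. Hence $\Pr(\ell(a,\gamma)>0)\le q^{-2}$ and
\[
\Eb\,\ell(a,\gamma)\le q^{-2}\sum_{j=0}^J4^{-j}2^{j+1}\le4q^{-2},
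\]
which gives (T2). For (T3), translate the points as before and keep the leaves. Since $2^J<2r$, this template has
\begin{equation}\label{eq:params}
h\le3\cdot2^{62r}q^{2r},\qquad w=4q^{-2},\qquad\lambda\le5r,\qquad|\Gamma|\le4r^3q^{r+1}.
\end{equation}

\subsection{Rate}
For Theorem~\ref{thm:star}(a), insert \eqref{eq:params} and $\epsilon=q^{-2}$ into \eqref{eq:compile}. Then $b=O(r^3+r\log q)$, and each hub sends at most
\[
3r\,2^{62r}q^{2r}+O(r^8q^{r+1}\log q)\le\beta^\rho q^{2r}
\]
bits for a suitable absolute constant $\beta$, because $q^{r+1}\log q\le q^{2r}$ when $r\ge2$. Each spoke sends at most $5/q^2$ bits in expectation.

For (b), use the template of Subsection~\ref{sub:flats} with $\epsilon=q^{-3}$. By \eqref{eq:flats}, each hub sends at most $h_0+O_r(q^{r+1}\log q)\le(1+o(1))q^{2r}$ bits. Each spoke sends at most $q^{-2}+q^{-3}$ bits in expectation. This proves Theorem~\ref{thm:star}.

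\subsection{The case $r=1$}\label{sub:graphs}
For graphs, a small variation of the star scheme of \cite{sk} suffices. Let $L=1$ and $t\ge2$, and let the file on hub $c$ and spoke $u$ be desired. Draw a uniform colouring $\chi:[n]\to\mathbb Z_t$. Hub $c$ receives $\chi$, and the other hubs receive $\chi$ with the colour of $u$ increased by one. Each hub returns the sum of its files for each of the $t$ colours.

Each spoke $v\ne u$ with $\chi(v)=\chi(u)$ returns the sum of all its files. Spoke $u$ gets this query as a dummy with probability $1/t$. Adding the real spoke answers to every hub's sum for the colour $\chi(u)$ leaves the desired file. Every hub sees a uniform colouring, and every spoke is contacted with probability $1/t$. So the scheme is private, and
\begin{equation}\label{eq:graphs}
D=Mt+n/t.
\end{equation}

\section{Converse Bounds for Hypergraphs with Hubs}
\label{sec:converse}

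In this section $\Hc$ is any $\rho$-uniform hypergraph with a set of vertices, called hubs, that meets every edge exactly once. The other vertices are spokes. We write $S_k$ for the $r$ spokes of the edge $k$, and $\Delta$ for the largest degree of a spoke.

\begin{theorem}\label{thm:converse}
Every scheme on $\Hc$ with subpacketization $L$ and rate $R\ge2\Delta/K$ satisfies
\[
\frac1R\ \ge\ \max\Big\{\frac{K^{1/\rho}}4,\ \ \frac\rho L\Big(\frac{K^{1/\rho}}8-1\Big)\Big\}.
\]
The first bound also holds with $R_H$ in place of $R$, in both the hypothesis and the conclusion.
\end{theorem}

\begin{remark*}[Comparison with prior work]
For $\rho=2$, the first bound has the order $\sqrt K$ known for stars and complete bipartite graphs \cite{sadeh,kong}. The second bound depends on $L$. For $L=1$ and $K\ge16^\rho$, it is at least $\rho/4$ times the first.
\end{remark*}

\subsection{Preliminaries}
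Fix a hub $c$, a set $F$ of its files, and a linear order on $F$. For $k\in F$, let $\Pc_k$ consist of all files outside $F$ and the files of $F$ that precede $k$. For a query $\xi$ to $c$, put
\[
i_k(\xi)=I(W_k;A_c\mid W_{\Pc_k},Q_c=\xi)\ge0.
\]
The chain rule gives $H(A_c|Q_c=\xi)\ge\sum_{k\in F}i_k(\xi)$. By privacy, each term may be averaged under a different desired index. Writing $\Eb_k$ for expectation when $\theta=k$, we obtain
\begin{equation}\label{eq:chain}
H(A_c|Q_c)\ge\sum_{k\in F}\Eb_k\,i_k(Q_c).
\end{equation}

Now let $\theta=k$, and fix the client's randomness. Let $H_v\le\ell_v$ be the entropy of the answer of $v$ to the query it then receives. Suppose that $Z$ is a set of spokes such that the answers of all other spokes are functions of $W_{\Pc_k}$. The other hubs store no file of $F$, so their answers are also functions of $W_{\Pc_k}$. By correctness, $W_k$ is determined by $W_{\Pc_k}$, $A_c$ and the answers from $Z$. Hence
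\begin{equation}\label{eq:decode}
i_k(Q_c)\ge L-\sum_{v\in Z}H_v.
\end{equation}

\subsection{The bound that is independent of $L$}
Put $\delta_v=H(A_v|Q_v)/L$ and $\delta=\sum_v\delta_v=1/R_H\ge1$. Since $R\le R_H$, it suffices to assume $\delta\le K/(2\Delta)$ and prove $\delta\ge K^{1/\rho}/4$.

For a set $T$ of spokes and each hub $c$, let $F$ consist of the files $k$ of $c$ with $S_k\subseteq T$. Spokes outside $T$ store no file of $F$, so \eqref{eq:decode} applies with $Z=T$. Summing \eqref{eq:chain} over the hubs, and using privacy at the spokes, gives
\[
\delta\ge\sum_{k:\,S_k\subseteq T}\Big(1-\sum_{v\in T}\delta_v\Big).
\]
Let $T$ contain each spoke independently with probability $\sigma=1/(4\delta)$. Taking expectations,
\[
\delta\ge\sigma^r\sum_k\Big(1-\sum_{v\in S_k}\delta_v-\sigma\delta\Big)
\ge\sigma^r\Big(\frac{3K}4-\Delta\delta\Big)\ge\frac{\sigma^rK}4.
\]
Thus $(4\delta)^\rho\ge K$, as required.

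\subsection{The bound that counts contacted servers}
Let $x$ be the random number of bits sent by all spokes, and put $X=\Eb\,x$. Order the spokes uniformly at random, independently of the scheme. For each hub, let $F$ consist of all its files, sorted by the position of their earliest spoke, with ties broken by a fixed rule.

Let $\theta=k$ and fix the client's randomness. Suppose that $m$ spokes outside $S_k$ are contacted. Each sends at least one bit, so $m\le x$. All of them precede all of $S_k$ with probability
\[
\binom{m+r}r^{-1}\ge\frac{r!}{(x+r)^r}.
\]
In that case every file of $F$ held by one of these $m$ spokes precedes $k$. Then \eqref{eq:decode} applies with $Z=S_k$, and gives $i_k(Q_c)\ge L\omega$, where
\[
\omega=\max\Big\{0,\ 1-\frac1L\sum_{v\in S_k}\ell_v\Big\}\in[0,1].
\]
Sum \eqref{eq:chain} over the hubs and average over the order. With $\theta$ now uniform on the $K$ files,
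\[
D-X\ge r!\,KL\ \Eb\big[\omega\,(x+r)^{-r}\big].
\]

By privacy, $\Eb_k\ell_v$ does not depend on $k$. Hence $\bar\omega:=\Eb\,\omega\ge1-\Delta X/(KL)$, and this is at least $1/2$ when $R\ge2\Delta/K$. The function $(x+r)^{-r}$ is convex and decreasing, and $\Eb[\omega x]\le X$. Jensen's inequality with the weights $\omega/\bar\omega$ therefore gives
\[
\Eb\big[\omega(x+r)^{-r}\big]\ge\bar\omega\,(X/\bar\omega+r)^{-r}\ge\bar\omega^\rho(X+r)^{-r}.
\]
We conclude that, whenever $R\ge2\Delta/K$,
\begin{equation}\label{eq:contact}
D\ \ge\ X+\Big(1-\frac{\Delta X}{KL}\Big)^\rho\,\frac{r!\,KL}{(X+r)^r}.
\end{equation}
In particular $(D+r)^\rho\ge2^{-\rho}r!\,K$. Also $r!=\rho!/\rho\ge(\rho/e)^\rho/\rho\ge(\rho/4)^\rho$, since $\rho^{1/\rho}\le e^{1/e}<4/e$. Thus $D\ge\rho(K^{1/\rho}/8-1)$. Dividing by $L$ completes the proof of Theorem~\ref{thm:converse}.

\section{The Rate--Subpacketization Tradeoff for General Hypergraphs}
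\label{sec:general}

We now combine the schemes with the converse bounds.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $2\le\rho\le N$ and $1\le\tau\le N-\rho+1$ be integers, and let $R^*$ be as in \eqref{eq:Rstar}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every simple $\rho$-uniform hypergraph $\Hc$ on $N$ vertices with $\alpha(\Hc)\ge N-\tau$ has $\capac_L(\Hc)\ge c_0R^*$ for all $L\ge1$. Binary linear schemes achieve this bound.
\item The star $\Sc_r(M,N-M)$ with $M=\min(\tau,\lfloor N/2\rfloor)$ is such a hypergraph, and it has $\capac_L\le512R^*$ for all $L\ge1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
If $N\ge\rho^\rho$, then the one-hub star $\Sc_r(1,N-1)$ has
\[
\capac_L=\Theta\big(\min(L,\rho)\,N^{1/\rho-1}\big)\qquad\text{for all }L\ge1.
\]
Consequently $\sup_\Hc\capac_L(\Hc)/\capac_1(\Hc)=\Theta(L)$. Moreover, for every large $N$, some system with $N$ servers has $\capac/\capac_1=\Theta(\log N/\log\log N)$.
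\end{corollary}
\begin{IEEEproof}
Take $\tau=1$ in Theorem~\ref{thm:main}. Since $N^{1/\rho}\ge\rho$, the second term of \eqref{eq:Rstar} attains the maximum. For the supremum, take $\rho\ge L$ and recall that $\capac_L\le L\capac_1$ always. For the last statement, take $\rho=\lfloor\log N/\log\log N\rfloor$.
\end{IEEEproof}

For unit subpacketization, the two bounds also match in the leading constant.

\begin{theorem}\label{thm:exact}
For fixed $\rho=r+1\ge2$, as $n/M\to\infty$,
\[
\frac1{\capac_1(\Sc_r(M,n))}=(1+o(1))\,\rho\,M^{1/\rho}\Big(\frac nr\Big)^{r/\rho}.
\]
\end{theorem}

\begin{remark*}[Comparison with prior work]
For $\rho=2$ and $M=1$, Theorem~\ref{thm:exact} gives the download $2\sqrt n$. So the star scheme of \cite{sk} is asymptotically optimal among all schemes with $L=1$, when bits are counted. The guarantee $2/(N+\tau)$ of \cite{sk} for general graphs stays below $2/N$, whereas the correct worst-case order is $1/\sqrt{N\tau}$. For graphs with $\tau$ comparable to $N$, the constants of \cite{ge,sk} are better than ours. The first term of \eqref{eq:Rstar} has the order of the rate in \cite{jia}, but we obtain it with $L=1$.
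\end{remark*}

\subsection{A scheme that uses only the number of copies}
\begin{lemma}\label{lem:nohub}
Let $U$ be a set of servers that contains at least $s\ge2$ vertices of every edge. Then there is a binary linear scheme with $L=1$ and $D\le\min(1,8/s)\,|U|$.
\end{lemma}
\begin{IEEEproof}
Let $T\subseteq U$ contain at least two vertices of $\theta$. Independently for each edge $k$, choose bits $g_{v,k}$, $v\in T\cap k$, uniformly subject to having sum $1$ if $k=\theta$ and sum $0$ otherwise. This is the additive sharing of \cite{raviv}, restricted to $T$. Server $v\in T$ receives $T$ and its own bits, and returns $\sum_{k\ni v}g_{v,k}W_k$. The answers add up to $W_\theta$.

Given $T$, the bits seen by $v$ are independent. They are uniform for edges with $|T\cap k|\ge2$, and zero for the other edges. This law does not involve $\theta$. Taking $T=U$ thus gives a private scheme with $D=|U|$.

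If $s\ge8$, let $T$ contain each member of $U$ independently with probability $4/s$, and condition on $|T\cap\theta|\ge2$. A binomial variable with parameters $s$ and $4/s$ is at most $1$ with probability at most $4/9$, by Chebyshev's inequality. So the conditioning increases the probability of any $T$ by a factor of at most $2$. Lemma~\ref{lem:dummy} therefore applies with measures of mass $8/s\le1$ on the servers of $U$.
\end{IEEEproof}

\subsection{Achievability in Theorem~\ref{thm:main}}
Put $y=(N/\tau)^{1/\rho}$, so that $\tau y^r=N/y$. Lemma~\ref{lem:nohub} with $U=[N]$ gives $\capac_L\ge\capac_1\ge\rho/(8N)$. This accounts for the first term of $R^*$, and it proves (a) when $y<4\beta$. Assume from now on that $y\ge4\beta$.

Choose an independent set of size $N-\tau\ge r$, and call the other $\tau$ vertices hubs. Every edge contains a hub. The edges with at least two hubs are served by Lemma~\ref{lem:nohub}, with download $\tau$ per file bit. Since $\Hc$ is simple, the remaining edges form a subhypergraph of $\Sc_r(\tau,N-\tau)$.

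Let $r\ge2$ and $L\le r$. Choose a power of two $q\ge2$ with $y/(4\beta)<q^2\le y/\beta$. By Theorem~\ref{thm:star}(a), and because $r\le y^r$, the total download is at most
\[
\tau\beta^\rho q^{2r}+\frac{5N}{q^2}+\tau r
\le\beta\tau y^r+\frac{20\beta N}y+\tau y^r\le\frac{22\beta N}y.
\]
For $r=1$ and $L=1$, \eqref{eq:graphs} with $t=\lceil y\rceil$ gives a total download of at most $\tau t+N/t+\tau\le4N/y$. So the same bound holds.

If $L>r$, cut each file into $\lceil L/r\rceil\le2L/r\le4L/\rho$ pieces of at most $r$ bits. In all cases the rate is at least $\min(L,\rho)\,y/(88\beta N)$. This proves (a), with $c_0=1/(88\beta)$.

\subsection{Converse in Theorem~\ref{thm:main}}
Let $n=N-M$. Then $M\ge\tau/2$ and $n\ge\max(r,N/2)$, and the spokes form an independent set of size at least $N-\tau$. The star has
\[
\frac K\Delta=\frac nr,\qquad
K^{1/\rho}\ge M^{1/\rho}\Big(\frac nr\Big)^{r/\rho}\ge\frac N{2\rho y}.
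\]
Consider any scheme. If $R<2\Delta/K$, then $R<4\rho/N$. If $K^{1/\rho}<16$, then $n/r<16^{\rho/r}\le256$, so $R\le1\le512\rho/N$. In the remaining case, Theorem~\ref{thm:converse} gives
\[
\frac1R\ge\max\Big(1,\frac\rho L\Big)\frac{K^{1/\rho}}{16}\ge\frac N{32\min(L,\rho)\,y}.
\]
This proves (b).

\begin{remark*}
The first bound of Theorem~\ref{thm:converse} also gives $R_H\le8\rho y/N$ on this star. Hence the worst-case capacity is $\Theta(\rho y/N)$ whether the download is counted in bits or by entropy.
\end{remark*}

\subsection{Proof of Theorem~\ref{thm:exact}}
Put $\Lambda=\rho M^{1/\rho}(n/r)^{r/\rho}$. Then $\Lambda\to\infty$ and $\Lambda=o(n)$. By differentiation,
\begin{equation}\label{eq:min}
\Lambda=\min_{t>0}\,(Mt^r+n/t),
\end{equation}
and the minimum is attained at $t_0=(n/(rM))^{1/\rho}\to\infty$. For $r=1$, use \eqref{eq:graphs} with $t=\lceil t_0\rceil$. For $r\ge2$, use Theorem~\ref{thm:star}(b) with a prime $q$ such that $q^2/t_0\to1$, which exists by the prime number theorem. Both choices give $D\le(1+o(1))\Lambda$.

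Conversely, consider a scheme with $L=1$ and $D\le2\Lambda$. Since $\Delta/K=r/n$, we have $\Delta D/K\to0$, so \eqref{eq:contact} applies. Also $r!\,K=(1-o(1))Mn^r$. Therefore
\[
D+r\ge(X+r)+(1-o(1))\,M\Big(\frac n{X+r}\Big)^r\ge(1-o(1))\Lambda,
\]
by \eqref{eq:min} with $t=n/(X+r)$. As $r$ is fixed, this proves Theorem~\ref{thm:exact}.

\section{Discussion}
\label{sec:discussion}

We have determined, up to absolute constants, the rate that an independent set guarantees on simple uniform hypergraphs at each subpacketization. The result also shows the limit of null queries. On a large star, an efficient scheme must contact many servers whatever the file length, and each of them sends at least one bit. The same order of download then suffices to retrieve about $\rho$ bits, and longer files gain at most a further constant factor.

Several questions remain open. Theorem~\ref{thm:main} is a worst-case statement, and it does not give the capacity of each individual hypergraph. In particular, we do not know whether $\capac/\capac_1=O(\rho)$ on every $\rho$-uniform hypergraph. The constant $c_0$ that comes from Claim~\ref{claim:classes} is very small, and we have not optimized it or the upload cost. Finally, for nonlinear schemes measured by entropy, our bounds place the loss from unit subpacketization on large stars only between the orders $\log\rho$ and $\rho$.

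\appendices
\section{An Unbounded Gap when the Download is Counted by Entropy}

A nonlinear answer can have entropy far below one bit, so \eqref{eq:contact} does not directly bound $R_H$. We show that answers of very low entropy can be guessed instead of downloaded.

\begin{proposition}\label{prop:entropy}
Fix $r\ge2$. For all sufficiently large $n$, every scheme on $\Sc_r(1,n)$ with subpacketization $L$ has
\[
R_H\le\frac{240\,L}{\log r}\,K^{-1/\rho}.
\]
\end{proposition}

By Corollary~\ref{cor:gap} and the bound $K\ge(n/r)^r$, this star has $K^{-1/\rho}=O(\capac)$. Thus $R_H=O(L\capac/\log r)$. So under this convention too, bounded subpacketization does not guarantee a constant fraction of the capacity.

\begin{IEEEproof}
Put $D_H=\sum_vH(A_v|Q_v)$. We must show $D_H\ge K^{1/\rho}(\log r)/240$. We may assume $L=1$. Indeed, the client can choose the other $L-1$ bits of every file uniformly and include them in all queries, and this conditioning does not increase $D_H$. We may also assume $D_H\le K^{1/\rho}\log r=o(n)$. The first bound of Theorem~\ref{thm:converse} then gives $D_H\ge K^{1/\rho}/4\to\infty$.

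Put $s=(\log r)/40$. Let $T$ contain each spoke independently with probability $\sigma=s/D_H$, which is at most $1$ for large $n$. Order the spokes uniformly at random. Apply \eqref{eq:chain} to the set $F$ of files with $S_k\subseteq T$, sorted by their earliest spoke. With $\theta$ uniform, and $c$ the hub, we obtain
\begin{equation}\label{eq:app}
D_H\ge K\sigma^r\ \Eb\big[\,i_\theta(Q_c)\mid S_\theta\subseteq T\,\big].
\end{equation}

Call a spoke \emph{loud} if $H_v\ge r^{-1/2}$ for the query it receives, and \emph{quiet} otherwise. Given $S_\theta\subseteq T$, privacy shows that $\sum_{v\in T\setminus S_\theta}H_v$ has mean at most $s$, and that $\sum_{v\in S_\theta}H_v$ has mean at most $rD_H/n=o(1)$. By Markov's inequality, with probability at least $1/2-o(1)\ge1/3$, we have $\sum_{v\in T}H_v\le2s$ and no spoke of $S_\theta$ is loud. Then $T$ has at most $2s\sqrt r\le r$ loud spokes. With conditional probability at least $\binom{2r}r^{-1}\ge4^{-r}$, they all precede $S_\theta$.

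Fix an outcome for which all these events occur. The answers of the loud spokes of $T$, and of the spokes outside $T$, are functions of $W_{\Pc_\theta}$. For a quiet $v\in T$, let $\eta_v$ be the probability, over the files, that its answer differs from a fixed most likely value. Then
\[
\eta_v\le-\log(1-\eta_v)\le H_v<r^{-1/2}.
\]
Every other value has probability at most $\eta_v$, so $H_v\ge\eta_v\log(1/\eta_v)\ge\frac12\eta_v\log r$. Summing over the quiet spokes of $T$ gives $\sum_v\eta_v\le4s/\log r=1/10$.

Run the decoder with the most likely values in place of these quiet answers. This estimates $W_\theta$ from $A_c$ and $W_{\Pc_\theta}$ with error probability at most $1/10$. The binary entropy of $1/10$ is less than $1/2$, so Fano's inequality gives $i_\theta(Q_c)\ge1/2$.

Substituting into \eqref{eq:app}, we get $D_H\ge K(\sigma/4)^r/6$, that is, $D_H^\rho\ge K(s/4)^r/6$. Finally, $3s/2\le\rho$ and $\rho^{1/\rho}\le3/2$, so
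\[
D_H\ge\frac s4\Big(\frac{3s}2\Big)^{-1/\rho}K^{1/\rho}\ge\frac s6\,K^{1/\rho}=\frac{\log r}{240}\,K^{1/\rho}.
\]
\end{IEEEproof}

\end{document}
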